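# NEWTON'S METHOD FOR INVERSE EIGENVALUE PROBLEMS WITH DOUBLE EIGENVALUES: A COUNTEREXAMPLE AND AN UNDECIDABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A_0,\dots,A_n$ be real symmetric matrices of order $n$, and let $\lambda(c)$ be the ordered vector of eigenvalues of

$$A(c)=A_0+c_1A_1+\dots+c_nA_n. \tag{1.1}$$

The inverse eigenvalue problem asks for a zero $c^*$ of $f(c)=\lambda(c)-\lambda^*$, where $\lambda^*$ is prescribed. Method I of Nocedal and Overton (1983) is Newton's iteration

$$c^{k+1}=c^k-Df(c^k)^{-1}f(c^k).$$

We consider it in exact arithmetic, without a stopping test. It is *well defined* if every $A(c^k)$ has simple eigenvalues and every $Df(c^k)$ is nonsingular.

If $\lambda^*$ has repeated entries, $f$ need not be differentiable at $c^*$. Nocedal and Overton observed that along each line $c^*+\alpha u$ there are still analytic orthonormal eigenvectors $q_i(\alpha)$, and hence a matrix $J_u(\alpha)=[q_i(\alpha)^TA_jq_i(\alpha)]$. Their Theorem 2 assumes that

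$$\sup_{\|u\|=1}\|J_u(0)^{-1}\|<\infty . \tag{1.2}$$

It concludes that every well defined sequence starting near $c^*$ converges to $c^*$ Q-quadratically. This is their explanation of why the method is usually quadratically convergent.

On a line where an eigenvalue stays multiple, the eigenvectors have to be chosen. One cannot require (1.2) for all choices there, since rotating two of the vectors through a right angle reverses the sign of the determinant. Such a line is present whenever $A_0=0$ and $c^*\ne0$. All our problems satisfy the following strong form of (1.2).

**(R)** There is one nonsingular matrix which equals $J_u(0)$, up to the order of its rows, for every $u$, with a suitable choice of eigenvectors on lines where an eigenvalue stays multiple.

We say that a property holds *usually* if, for every unit vector $u$ outside a finite union of hyperplanes, it holds for $c^0=c^*+\alpha u$ and all sufficiently small $\alpha>0$. The proportion of a ball about $c^*$ on which it holds then tends to one as the radius tends to zero.

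We prove two results, for problems with rational data and multiplicities at most two.

* There is a problem satisfying (R) on which Method I is usually well defined and does not converge. Thus the theorem above is false, and cannot be repaired by lowering the order of convergence or by excluding a set of starting points of density zero.
* No algorithm decides whether Method I is usually convergent, even when the solution is given, (R) holds, and the only alternatives are usual Q-quadratic convergence and usual nonconvergence.

The second result limits every possible repair: a sufficient condition that can be verified in finite time must miss some problems on which the method is usually quadratically convergent. Our problems are large and highly structured, and their order is unbounded in the second result. We make no claim about generic problems.

Later convergence theorems have hypotheses other than (1.2). Friedland, Nocedal and Overton (1987) analyse the unmodified method with a bound on the inverse Jacobians along the iteration, and also give modified methods. Sun and Sun (2002) use strong semismoothness and nonsingularity of generalized Jacobians. These results are not affected. For a different eigenvalue iteration, Leite, Saldanha and Tomei (2008) show that cubic convergence can be lost on an exceptional set.

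Blum, Shub and Smale (1989) proved undecidability, over the reals, of the convergence of Newton's method from a given point. Korda (2026) proved that Lyapunov stability of polynomial vector fields is undecidable. Our question concerns almost all directions of approach to a known solution, and for simple eigenvalues (R) alone settles it. We use the standard simulation of machines by piecewise linear maps; see Koiran, Cosnard and Garzon (1994). The device of storing data in logarithms, measured in a unit that is squared at each step, also appears in arXiv:2612.22225. The work here is to obtain such dynamics from the eigenvalues of (1.1), subject to (R), from a starting point that we do not control.

## 2. Formulation of the Problems

The solution will be $c^*=0$, and $\lambda^*$ will be the spectrum of $A_0$. All linear forms have rational coefficients. A *unit* is an analytic function equal to 1 at the origin, and $O_j$ denotes an analytic function vanishing there to order at least $j$. We fix a multiple $B\ge160$ of 4 and put

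$$M=4B,\qquad N=2M^2,\qquad K=B+3 .$$

The matrix $A(c)$ will be block diagonal. Its blocks are assembled from *roots* $[y]$, where $y$ is a new unknown, and *cells*

$$[\,y+\beta+d\,]\qquad\text{or}\qquad\begin{bmatrix}y+d'&\beta+d\\ \beta+d&y+e\end{bmatrix}.$$

In a cell, $d'$ and $d$ are new unknowns, introduced in that order, while $y$ and $e$ are linear forms in earlier unknowns. The numbers $\beta$ are nonzero rationals whose moduli are distinct within a block.

A *chain* is a tridiagonal matrix $C$ made of consecutive cells. The entries joining the cells to each other and to a root are called *links*. They are linear forms in unknowns introduced before the chain. If the first link is $\ell$, then eliminating the chain from the block minus $\lambda I$ adds

$$\Sigma(c,\lambda)=-\ell^2[(C-\lambda I)^{-1}]_{11}$$

to the entry $y-\lambda$ of the root. We call $\Sigma(c,y)$ the *contribution* of the chain. Contributions of different chains at one root add.

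If $\Sigma$ denotes the total at a root, the implicit function theorem gives

$$y-\lambda+\Sigma(c,\lambda)=(\nu(c)-\lambda)\cdot\text{unit},\qquad \nu=y+\Sigma(c,y)\cdot\text{unit}. \tag{2.1}$$

The second formula follows from the first at $\lambda=y$. The Taylor coefficients of $\nu$ are rational.

**Lemma 1.** Let $\ell_1,\dots,\ell_j$ be linear forms, $j\ge1$, and let $\gamma$ be a linear form or a nonzero rational number. There is a chain whose first link is a multiple of $\ell_1$ and whose contribution is $\gamma\ell_1^2\cdots\ell_j^2$ times a unit. Its numbers $|\beta|$ can be taken arbitrarily large.

*Proof:* Use the root unknown as $y$ in every cell, put $\lambda=y$, and eliminate from the far end. A cell of order two, with incoming link $\ell$ and current last diagonal entry $E$, passes on

$$\frac{\ell^2E}{(\beta+d)^2-d'E}=\beta^{-2}\ell^2E\cdot\text{unit}.$$

If $\gamma$ is linear, use $j$ such cells with links $\ell_i$. Take $e=\gamma\prod\beta_i^2$ in the last cell and $e=0$ in the others. If $\gamma$ is constant, use $j-1$ such cells with $e=0$, followed by a cell of order one. Give that cell the link $\tau\ell_j$ and $\beta=-\tau^2/(\gamma\prod_{i<j}\beta_i^2)$, where $\tau$ is a large integer. □

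**Lemma 2.** Let $\phi$ be analytic with rational Taylor coefficients.

(a) Given a linear form $z$, one can attach finitely many chains to a root, with first links proportional to $z$, whose total contribution is $z^2(\phi+O_N)$.

(b) If $\phi=O_2$, there are finitely many blocks, each with one root $y_i$ and one chain, whose eigenvalues near zero have sum $\sum y_i+\phi+O_N$.

The remainders vanish to order $N$ in all the unknowns, including the new ones.

*Proof:* Write the lowest homogeneous part of $\phi$ as a rational combination of powers of linear forms. Lemma 1, together with (2.1) in case (b), produces each term up to a unit. The discrepancy involves new unknowns but has higher order. Repeat the procedure with the discrepancy until its order is at least $N$. □

We now define the only blocks with a double eigenvalue. A *gate* depends on unknowns $t,s,w$ and four *inputs* $z_1,\dots,z_4$. It has two roots $y_1,y_2$ and is built in three steps.

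1. Join the roots by a chain of $M+2$ cells $[\beta+d]$. The links are $z_1,s,t,\dots,t,z_2$, with $M$ copies of $t$.
2. Attach to $y_1$ the chains of Lemma 1 for $w^2$, $s^8(z_3+z_4)$ and $s^M$.
3. At each root $y_i$, use Lemma 2(a) to cancel the contribution of the joining chain up to $z_i^2O_N$.

Every gate below is a copy of this one block, with its own new unknowns.

**Lemma 3.** The two eigenvalues of a gate near zero are $\frac12(S\pm\sqrt{X^2+Y^2})$, where

$$X=y_1-y_2+w^2U_1+s^8(z_3+z_4)U_2+s^MU_3+z_1^2O_N+z_2^2O_N, \tag{2.2}$$

$$Y=\kappa\,s\,t^Mz_1z_2\,U_4. \tag{2.3}$$

Here the $U_i$ are units, $\kappa>0$, and $X$ has rational Taylor coefficients. The function $S-y_1-y_2$ lies in the ideal generated by $w^2,s^2,z_1^2,z_2^2$.

*Proof:* Take the Schur complement onto the roots. Its diagonal entries factor as in (2.1), and $X=\nu_1-\nu_2$ has the form (2.2). Its off-diagonal entry is $\pm q/\det(C-\lambda I)$, where $q=st^Mz_1z_2$ and $C$ is the joining chain. The two eigenvalues therefore solve

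$$(\lambda-\nu_1)(\lambda-\nu_2)=\tau W(c,\lambda),\qquad \tau=q^2,\quad W(0,0)>0 .$$

Regard $\tau$ as an independent variable. By Weierstrass preparation, the sum of the two small solutions and the square of their difference are analytic in $(c,\tau)$. They have the forms $\nu_1+\nu_2+\tau V_1$ and $X^2+\tau V_2$. Setting $c=0$ gives $V_2(0)=4W(0,0)$. Take $Y=q\sqrt{V_2}$. □

A *network* has unknowns called *wires*: $t,s,w_1,\dots,w_K$ and finitely many *signals*. Each signal is either a *source*, with an integer *height* $1\le h\le B+1$, or the *output* of an ordinary gate. The inputs of ordinary gates are signals.

There is also one *final gate*, which has no output. Its inputs are $z_1=z_2=\mu z_*$, where $z_*$ is an output and $\mu\in(0,1]$ is rational, and $z_3=z_4$, a source of height 160. In every gate $w=w_{K-1}$. In every ordinary gate we require $z_1$ to be an output or a source of height at least $B$.

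Put $r=w_K^2t^{2MB-2}$, and assign a function to each wire:

$$F_t=t+t^2,\qquad F_s=s+t^{2M},\qquad F_{w_1}=w_1,\qquad F_{w_{i+1}}=w_{i+1}+w_i^2,$$

$$F_z=z+s^{2h}+r\quad\text{(source)},\qquad F_z=z-X+r\quad\text{(output)}. \tag{2.4}$$

In the last formula $X$ belongs to the gate whose output is $z$.

For each wire $v$, write $F_v=L+\phi$ with $L$ linear and $\phi=O_2$. Introduce the blocks of Lemma 2(b) for $\phi$, and the further block $[L-\sum y_i]$. The eigenvalues near zero of these blocks have sum

$$G_v=F_v+O_N. \tag{2.5}$$

Let $A(c)$ be the direct sum of all these blocks and all the gates. Shift the blocks by rational multiples of the identity so that their spectra at $c=0$ are at least 1 apart. There is one row for each unknown. The eigenvalues of $A_0$ are rational, and they are simple except for one double eigenvalue in each gate.

We extend the notation $G_v$ to the other unknowns. For the roots of a gate it means $(S\pm X)/2$. For any other root, or a cell of order one, it means the corresponding component of $f$. For a cell of order two, $G_{d'}$ and $G_d$ are the sum and difference of its two components of $f$.

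List the wires first, and then the other unknowns in order of introduction, with the final gate last. We have the following triangular structure.

**(T)** If $v$ is not a wire, $G_v$ is the sum of a nonzero multiple of $v$, a linear form in earlier unknowns, and an element of the square of the ideal generated by the earlier unknowns. For a root the linear part is just $v$.

For roots this follows from (2.1) and Lemma 3. For an isolated cell it follows from the explicit eigenvalues. The graph of each block is a tree, so its eigenvalues are even functions of each link. Restoring the links therefore changes the eigenvalues of a cell by an element of the ideal generated by the squares of its adjacent links. This proves (T).

The matrix $DG(0)$ is nonsingular. In a null vector the roots vanish by (T), then the wires by (2.4), and then the remaining entries by (T).

**Lemma 4.** Every network gives a problem satisfying (R).

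*Proof:* The rows of $J_u(0)$ for simple eigenvalues do not depend on $u$. Since $DG(0)$ is nonsingular, it suffices to show that the two rows for a gate are $Dy_1$ and $Dy_2$.

If $Y$ vanishes on the line $\alpha u$, then so does a link of the joining chain. The gate splits into two blocks with simple eigenvalues. Their analytic eigenvectors include, at $\alpha=0$, the coordinate vectors of the roots, and these give the required rows.

Otherwise $s\not\equiv0$ on the line, and $Y$ has order $M+3$ in $\alpha$. In (2.2), the term $y_1-y_2$ and the next three terms either vanish or have the distinct orders $1,2,9,M$. The last of them does not vanish. Hence $X$ has order at most $M$, and $Y/X\to0$. The gradients of the two eigenvalues are

$$\tfrac12\Big(DS\pm\frac{X\,DX+Y\,DY}{\sqrt{X^2+Y^2}}\Big),$$

and they tend to $Dy_1$ and $Dy_2$ in some order. □

## 3. Behaviour of Method I when the starting point is near the solution

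Write $c,c^+$ for consecutive iterates, and put $\tilde\phi=\phi(c)+D\phi(c)(c^+-c)$. Newton's method is unchanged by an invertible linear recombination of the equations. Near the origin, if every $X\ne0$, the eigenvalues are simple and the Newton equations are

$$\tilde G_{y_1}=-\tilde G_{y_2}=\tfrac12\Delta\quad\text{for each gate},\qquad \tilde G_v=0\quad\text{otherwise}, \tag{3.1}$$

where $\Delta=-Y\tilde Y/X$. In particular $\tilde X=\Delta$. The coefficient matrix is $DG(c)$ with the rows $\pm(Y/2X)DY$ added.

Fix a direction $u$ on which $t$, all $w_i$ and all differences $y_1-y_2$ are nonzero, and let $c^0=\alpha u$. Constants in $O$ and $\asymp$ may depend on the problem and on $u$, but not on $\alpha$ or $k$. The symbol $o(1)$ refers to $\alpha\to0$, uniformly in $k$.

We will often use the following consequence of Euler's identity. Let $p$ be a monomial of degree $j\ge2$ and $U$ a unit. If $c,c^+=o(1)$ and $v^+/v=o(1)$ for each variable of $p$, then

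$$\widetilde{pU}=-(j-1+o(1))\,p,\qquad (pU)(c^+)=o(p). \tag{3.2}$$

The first $K$ steps bring the signals to prescribed orders of magnitude.

**Lemma 5.** For small $\alpha$ the first $K$ steps are defined, and $\|c^k\|\asymp|t_k|$ for $k\le K$. At times $K-1$ and $K$ all signals are positive, outputs are $\asymp s^B$, and sources are $\asymp s^{\min(h,B)}$. At time $K$ every $w_i$ is $O(t^{N/2})$. In the step from $K-1$ to $K$, every gate satisfies

$$X(c^+)=(8+o(1))s^8(z_3+z_4).$$

*Proof:* Suppose that $\|c\|\asymp|t|\asymp|X|$ for every gate, as is true at time 0. The matrix of (3.1) is then $DG(0)+o(1)$, and $c^+=O(t^2)$. From (2.4) and (2.5),

$$\begin{gathered}t^+=(1+o(1))t^2,\qquad s^+=(2M-1+o(1))(t^+)^M,\\ w_1^+=O(t^N),\qquad w_{i+1}^+=w_i^2-2w_iw_i^++O(t^N).\end{gathered} \tag{3.3}$$

By induction, $|w_i|\asymp|t|$ before time $i$, and $w_i=O(t^{N/2})$ from time $i$ on. By (2.2), $X(c^+)=w_{K-1}^2+O(|t|^3)$. Our supposition therefore holds at all times up to $K-1$.

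In the steps from times $1,\dots,K-1$, the quantity $-\tilde r$ is positive and $\asymp s^{2B}$. With (3.2) this proves the claim about sources.

Let $Z$ be the largest modulus of an output or of a source of height at least $B$. The requirement on first inputs gives $\Delta=O(s^2Z(Z+Z^+))$ in every gate. An output satisfies $z^+=\Delta-\tilde r+O(t^N)$, so

$$Z^+=O(s^{2B}+s^2Z^2).$$

Hence $Z_k=O(s_k^{\min(k-1,B)})$. In the steps from $K-2$ and $K-1$ we thus have $\Delta=o(s^{2B})$, and $-\tilde r$ determines the outputs.

Finally, write $X(c^+)=\Delta+(X(c^+)-\tilde X)$ in the last step. Apply (3.2) to the terms containing $s$ in (2.2). The term $s^8(z_3+z_4)$ dominates, since $w_{K-1}^2=O(t^N)$. □

The *level* of a positive quantity $\phi$ at time $k$ is $\log\phi/\log s_k$. Put $\eta_k=1/|\log s_k|$. While (3.3) holds,

$$s^+=\frac{1+o(1)}{2M-1}\,s^2,\qquad \tfrac13\eta_k\le\eta_{k+1}\le\tfrac12\eta_k .$$

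Let $\theta_z$ be the level of a signal $z$. For an ordinary gate, let $\theta_1,\dots,\theta_4$ be the levels of its inputs and $\xi$ the level of $X$. Define $\theta_z'=h$ for a source. For a gate with output $z$, define

$$\theta_z'=\theta_1+\theta_2+2-\tfrac12\xi,\qquad \xi'=\min\{\theta_z',\ 4+\tfrac12\min(\theta_3,\theta_4)\}. \tag{3.4}$$

We call the levels *admissible* if

(i) all $\theta_z,\theta'_z,\xi$ lie in $[\frac12,2B]$;

(ii) $2\theta'_z\ge\theta_z+\frac12$ whenever $z$ is an input of an ordinary gate;

(iii) $2\theta'_z\ge\max(1,\theta_1,\theta_2)+\frac12$ for the output $z$ of each ordinary gate.

The equations (3.1) outside the final gate do not involve its unknowns. We call them the *main system* and study them first.

**Lemma 6.** Let $\alpha$ be small, and suppose the levels are admissible at times $K,\dots,k$. Then the next step of the main system is defined and (3.3) holds. At time $k+1$ its unknowns are $O(t_{k+1})$, and its signals and functions $X$ are positive. Their levels differ from $\theta'_z,\xi'$ by at most $C_0\eta_k$, where $C_0$ depends only on $B$.

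*Proof:* Assume inductively that the unknowns are $O(t)$ and that $w_i=O(t^{N/2})$. We have $Y^2/X\asymp s^{2\theta_z'}$, and (iii) gives

$$\|(Y/X)DY\|=O\Big(\frac{Y^2}{X\min(s,z_1,z_2)}\Big)=o(1).$$

Thus the step is defined, the new unknowns are $O(t^2)$, and (3.3) holds. Logarithmic differentiation of (2.3) gives

$$\Delta=\frac{Y^2}{X}\Big(M+2-\frac{z_1^+}{z_1}-\frac{z_2^+}{z_2}-\frac{DU_4\,(c^+-c)}{U_4}+o(1)\Big). \tag{3.5}$$

Outputs satisfy $z^+=\Delta+O(t^N)$, and $t^N\asymp s^{8B}$ is negligible by (i). Sources satisfy $z^+=(2h-1+o(1))s^{2h}$.

Let $\omega$ be the maximum of $|z^+/z|$ over the inputs of ordinary gates. By (ii) and (3.5), $\omega\le o(1)(1+\omega)$, so $\omega=o(1)$. Using (3.2), we obtain for each gate

$$z^+=(M+2+o(1))\frac{Y^2}{X},\qquad X(c^+)=(1+o(1))z^++(8+o(1))s^8(z_3+z_4).$$

All terms are positive. Taking logarithms gives (3.4) with the stated error.

It remains to see that the constants in the inductive assumption do not grow with $k$. Let $p_v$ be the largest modulus of an unknown preceding $v$. If $v$ is not a wire, (T) and (3.1) give

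$$|v^+|\le C\,(p_v^++p_v^2+|\Delta|) \tag{3.6}$$

whenever $c,c^+$ lie in a fixed neighbourhood of zero. The term $\Delta$ occurs only for the roots of a gate. From time $K$ on, all wires are at most $t$ in modulus, and $|\Delta|\le t^+$. Induction along the finite list of unknowns therefore gives $|v|\le C_vt$, with $C_v$ determined by $C$ and the bounds at time $K$. The recursion (3.3) bounds $w_i/t^{N/2}$ in the same way. □

## 4. Failure and undecidability of convergence when $A(c^*)$ has double eigenvalues

A counter machine has finitely many states and finitely many nonnegative integer counters. It can test a counter for zero, increase it by one, or decrease it by one if it is positive. Every recursively enumerable set is the set of integers $m$ on which some such machine halts, when started with $m$ in its first counter and zero in the others (Minsky (1967)).

**Theorem 1.** Let $H$ be a recursively enumerable set of nonnegative integers. There are a number $\rho>0$ and a computable sequence of problems $P_m$ of the form (1.1) with the following properties. Each has rational data, prescribed eigenvalues of multiplicity at most two, and the solution $c^*=0$, at which (R) holds. Usually, Method I is well defined on $P_m$ and

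(a) if $m\notin H$, then $c^k\to0$ and $\sup_k\|c^{k+1}\|/\|c^k\|^2<\infty$;

(b) if $m\in H$, then $\liminf\|c^k\|=0$ and $\limsup\|c^k\|\ge\rho$.

*Proof:* We first design a network for the exact recursion (3.4), started from the levels given by Lemma 5. We then control the errors and treat the final gate. The constants are chosen in the order $B,T,\mu$, independently of $m$ and $u$.

*Step 1. Arithmetic.* Call $a=\theta-B$ the *value* of a signal. Take a gate whose second input is a source of height $B/4$. As long as its other inputs and its output have values of modulus at most $B/10$, the minimum defining $\xi'$ is attained by its second entry. Hence

$$a(k+1)=a_1(k)-\tfrac14\min\{a_3(k-1),a_4(k-1)\}. \tag{4.1}$$

A source of height $B$ has value 0. A source of height $B+1$ has a value $\chi(k)$ which is 0 at times $K-1,K$ and 1 afterwards. All outputs have value 0 at times $K-1,K$. We may therefore regard these values as zero for all $k\le K$, and (4.1) then holds for every $k$.

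With $a_3=a_4=0$, the gate is a delay. Four gates and suitable delays give subtraction. Addition, division by 4, minimum and maximum follow. Call a formula in these operations an *expression*. For every sufficiently large $T$, a given expression is computed with delay exactly $T$ by an acyclic collection of gates. Each gate carries a delayed value of one of finitely many expressions, and that list does not depend on $T$.

*Step 2. The machine.* Modify a machine for $H$ so that it has states $0,\dots,Q$ and reads an input bit. In state 0, which it never revisits, it sets all counters to zero. It then increases the first counter at each step while the bit is 0. When the bit becomes 1 it runs the original program. If that program halts, it alternates forever between two new states $Q-1$ and $Q$.

Encode a configuration by $x=(b,g)$. Here $b_i$ is the indicator of state $i$ for $1\le i\le Q$, and $g_j=4^{-n_j}$ when counter $j$ contains $n_j$. The initial configuration is $x=0$. Let $\iota$ be the input bit, and define

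$$[a]=\min\{\chi,\max(0,4a-2\chi)\}.$$

For $\chi$ near 1, this equals 0 if $a\le0.4$ and equals $\chi$ if $a\ge0.8$. In particular $[g_j]$ tests whether counter $j$ is zero.

Every Boolean function of the $[b_i]$, $[g_j]$ and $[\iota]$ is an expression with values in $\{0,\chi\}$, by means of minimum, maximum and subtraction from $\chi$. The new $b_i$ are such functions. The new $g_j$ is

$$\sum_{v\in\{\chi,\ g_j/4,\ g_j,\ 4g_j\}}\min\{2\sigma_v,\max(0,v)\},$$

where the Boolean function $\sigma_v$ selects the required case. So the transition map $\Phi$ consists of expressions.

Feed their outputs back to their inputs, and obtain $\iota$ from a line of delays:

$$x(k+T)=\Phi(x(k),\chi(k),\iota(k)),\qquad \iota(k)=\chi(k-(m+1)T). \tag{4.2}$$

For $K+iT<k\le K+(i+1)T$, the vector $x(k)$ encodes the configuration after $i$ steps. The original program is run on $m$.

Add gates producing a signal with value

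$$a_*(k+T)=-10\pi(k)-35\pi(k-1),\qquad \pi(k)=\max\{0,b_Q(k)-b_Q(k-1)\}.$$

If $m\notin H$, then $a_*$ is always zero. If $m\in H$, then from some time on it contains a *pulse* $-10,-35$ every $2T$ steps.

All values used so far in (4.1) are bounded in modulus by a number $R$ independent of $m,T,B$. Fix $B\ge10(R+1)$, subject to the requirements of Section 2. This fixes the gate block. Let $n_0$ be its order, and fix $T>n_0+5$ large enough for the expressions above.

*Step 3. Amplifying the pulse.* Pass the last signal through the first inputs of $B-61$ successive gates. In each, $z_2$ is a source of height 1 and $z_3=z_4$ is a source of height 8. Then $\xi=8$ and $\theta'_z=\theta_1-1$. The level of the $i$-th output at time $k\ge K$ is

$$B-\min(i,k-K)+a_*(k-i).$$

Use the last of these outputs as both $z_1$ and $z_2$ in one more ordinary gate, with $z_3=z_4$ a source of height 128. Its output is the signal $z_*$, which feeds only the final gate. During a pulse, (3.4) gives the following levels for this gate.

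| relative time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $z_1=z_2$ | 61 | 51 | 26 | 61 | 61 | 61 |
| $X$ | 68 | 68 | 68 | 20 | 68 | 68 |
| $z_*$ | 90 | 90 | 70 | 20 | 114 | 90 |

Outside pulses, $\xi=68$ and the level of $z_*$ lies between 90 and $2B-32$. Twice its new level exceeds its old level, except in the step from 70 to 20.

The exact levels satisfy (i)–(iii) with a fixed positive margin. For the gates of Steps 1 and 2 this follows from $R<B/10$. Along the line of $B-61$ gates, a pulse has levels $\theta,\theta-10,\theta-35,\theta$ with $\theta\ge61$. The closest case of (ii) is then $2(\theta-35)-(\theta-10)\ge1$. The closest case of (iii) in the table is $2\cdot20>26+\frac12$. Condition (ii) is not required of $z_*$.

*Step 4. Errors.* We show by induction on time that the true levels differ from the exact ones by $o(1)$. While this holds they are admissible, and the minimum defining each $\xi'$ is attained by the same entry as before. The initial errors are $O(\eta_K)$.

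Every feedback loop passes through $x$. By Lemma 6, the true values satisfy the first equation of (4.2) with error $O(\eta_k)$ for $k>K$. For $k>K+1$ the constant is independent of $m,u,\mu$, since only a fixed number of gates is involved. The same is true of the error in $\chi$.

The brackets remove the errors from all tests, including the test of $\iota$. Thus the errors in the $b_i$ do not accumulate. After $i$ machine steps the exact $g_j$ is at least $4^{-i}$, and multiplication by $4^{\pm1}$ preserves relative error. Its total relative error is therefore

$$O\Big(\sum_{i\ge0}4^i\eta_{K+iT}\Big)=O\Big(\eta_K\sum_{i\ge0}2^{(2-T)i}\Big)=o(1).$$

All other signals are obtained from $x$ and the sources through finitely many gates. This closes the induction.

The levels in the table depend on $x$ only through a fixed number of recent values of $b_Q$. Their errors are consequently at most $C\eta_k$, with $C$ independent of $m,u,\mu$.

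*Step 5. The final gate.* Let $\zeta\in\mathbb R^{n_0}$ be its own unknowns. From now on $X,Y,\Delta$ and $G$ refer to this gate. Once the main system has been solved, (3.1) is a linear system for $\zeta^+$. Its matrix is $D_\zeta G+O(Y^2/|X|)$, because $Y$ depends on $\zeta$ only through $U_4$.

Choose a small $\rho_0>0$, depending only on $B$, such that the following hold for $\|\zeta\|\le\rho_0$ and small wires. The formulas of Section 2 are valid, eigenvalues distinct at the origin stay separated, and $D_\zeta G$ has a bounded inverse. Moreover $|U_i-1|$ and $\rho_0\|DU_i\|$ are less than $1/100$.

Call the step from relative time 3 to 4 in a pulse *exceptional*. We prove the following statements together, by induction on time.

* Every step is defined, and $\|\zeta\|\le\rho_0$.
* In a nonexceptional step,
$$7s^8(z_3+z_4)\le X(c^+)\le9s^8(z_3+z_4). \tag{4.3}$$
* In an exceptional step, $X(c^+)$ and $\|\zeta^+\|$ are at least a fixed $\rho>0$.
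* If none of the last $n_0$ steps was exceptional, then $\zeta=O(t)$.

Lemma 5 starts the induction. Note that (4.3) gives $X$ the level $84$, up to an error bounded by $\eta_k$ times a constant depending only on $B$.

Consider a nonexceptional step. If the exact level of $z_*$ is at least 90, then $z_*^+/z_*=o(1)$ and $Y^2/X=O(s^{279})$. In the step from 70 to 20,

$$Y^2/X=O(s^{4+280-84})=O(s^{200}),\qquad z_*^+/z_*=O(s^{40-70})=O(s^{-30}).$$

In both cases the system is nonsingular, and (3.5) gives $\Delta=O(s^{170})$. It follows that $\|\zeta^+\|\le C(\|\zeta\|^2+t^2)$, with $C$ depending only on $B$. We may assume $C\rho_0\le\frac12$, so $\|\zeta^+\|\le\rho_0$.

By the choice of $\rho_0$, the term $s^8(z_3+z_4)U_2$ contributes between $7.5$ and $8.5$ times $s^8(z_3+z_4)\asymp s^{168}$ to $X(c^+)-\tilde X$. The terms in $w^2$ and $s^M$ are negligible. The remainders in (2.2) contribute $O(z_*^2)=O(s^{179})$ when the exact level of $z_*$ is at least 90. In the step from 70 to 20 we have $\zeta=O(t)$, because pulses are $2T$ steps apart, so the remainders contribute $O(t^N)$. This proves (4.3).

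In nonexceptional steps $\Delta=O(t^+)$, and (3.6) applies. After an exceptional step, it shows that the first component of $\zeta$ is $O(t)$ from one step later, the second from two steps later, and so on. The constants are uniform in time. Before the first exceptional step the bound follows as in Lemma 6. This proves the fourth statement.

In an exceptional step the powers of $s$ in $Y^2/X$ cancel, since $4+4\cdot20-84=0$. By Step 4 and (4.3),

$$C_1^{-1}\mu^4\le Y^2/X\le C_1\mu^4,$$

where $C_1$ is independent of $m,u,\mu$. Also $\zeta=O(t)$ and $z_*^+/z_*=o(1)$.

We can therefore fix a small rational $\mu$, independent of $m$ and $u$, for which the system is nonsingular and $\|\zeta^+\|\le C_2\mu^4\le\rho_0$. The factor in parentheses in (3.5) is then greater than 3, so $\Delta\ge3\mu^4/C_1$. By (2.2), both $X(c^+)$ and $y_1^+-y_2^+$ equal $\Delta+o(1)$. The third statement holds with $\rho=\mu^4/C_1$, and the induction is complete.

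*Step 6. Conclusion.* Every $X$ is nonzero at every iterate and every Newton system is nonsingular, so Method I is well defined. If $m\notin H$, no step is exceptional. Then $\|c^k\|\asymp|t_k|$, and (3.3) gives (a). If $m\in H$, there are infinitely many exceptional steps. Each starts at a point of norm $O(t_k)$ and ends at a point of norm at least $\rho$. This gives (b).

The network depends on $m$ only through the length of one line of delays. Its blocks are found by rational arithmetic on finitely many Taylor coefficients. Hence $P_m$ is computable. □

**Corollary 1.** There is a problem satisfying (R), and hence (1.2), on which Method I is usually well defined and not convergent.

*Proof:* Take $H=\{0\}$ and $m=0$. □

**Corollary 2.** Consider rational problems with solution $0$, multiplicities at most two, and property (R). No algorithm decides whether Method I usually converges to $0$. Every recursively enumerable class of such problems on which it usually does so omits a problem on which it is usually Q-quadratically convergent.

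*Proof:* Let $H$ be the halting set. A decision procedure, or a class omitting no such problem, would let us enumerate the complement of $H$ by Theorem 1. □

These results also hold for families without a constant term. Replace (1.1) by

$$\operatorname{diag}\Big(c_0A_0+\sum c_iA_i,\ \Lambda c_0\Big),$$

and prescribe the additional eigenvalue $\Lambda$, a large integer. Condition (R) holds at the solution $(1,0)$. The Newton equations can be written $q_i^TA(c^+)q_i=\lambda_i^*$, so a step depends only on the current eigenvectors. The first step therefore gives $c_0^+=1$ and otherwise agrees with the step for (1.1) from $c/c_0$. Division by $c_0$ takes lines through $(1,0)$ into lines through $0$.

## 5. A Small Example

The difficulty with (1.2) can be seen by hand. Let $\lambda^*=(0,0,1)$, $c^*=0$ and

$$A(c)=\begin{bmatrix}c_1&0&2c_3\\0&c_2&c_3\\2c_3&c_3&1+c_3\end{bmatrix}.$$

If the first limiting eigenvector is $(\cos\varphi,\sin\varphi,0)$, the limiting Jacobian has determinant $\cos2\varphi$. Along lines with $u_1\ne u_2$ its modulus is 1. Along lines with $u_1=u_2$ we can take the limiting eigenvectors proportional to $(2,1,0)$ and $(1,-2,0)$, and the modulus is $3/5$. Thus (1.2) holds.

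On the parabola $c=(\tau\varepsilon^2,0,\varepsilon)$, the two small eigenvalues, divided by $\varepsilon^2$, tend to those of

$$\begin{bmatrix}\tau-4&-2\\-2&-1\end{bmatrix},$$

and the eigenvectors converge accordingly. These eigenvalues are distinct, and $\cos2\varphi$ changes sign at $\tau=3$. So $Df$ is singular at points with simple eigenvalues arbitrarily close to $c^*$.

The proof of Nocedal and Overton passes from $J_u(0)$ to $J_u(\alpha)$ by continuity, and this continuity is not uniform in $u$. In the small example that affects only a thin set of points. Theorem 1 shows that the iteration can be led into such a set from almost every direction, and that no algorithm can tell whether it will be.

## References

L. Blum, M. Shub and S. Smale (1989), On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines, Bull. Amer. Math. Soc. 21, pp. 1-46.

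S. Friedland, J. Nocedal and M.L. Overton (1987), The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal. 24, pp. 634-667.

P. Koiran, M. Cosnard and M. Garzon (1994), Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132, pp. 113-128.

M. Korda (2026), Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

R.S. Leite, N.C. Saldanha and C. Tomei (2008), The asymptotics of Wilkinson's iteration: loss of cubic convergence, arXiv:0807.0415.

M.L. Minsky (1967), Computation: Finite and Infinite Machines, Prentice-Hall.

J. Nocedal and M.L. Overton (1983), Numerical methods for solving inverse eigenvalue problems, Report No. 74, Courant Institute, New York University.

Positivity is undecidable for polynomial maps (2026), preprint, arXiv:2612.22225.

D. Sun and J. Sun (2002), Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, SIAM J. Numer. Anal. 40, pp. 2352-2367.
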